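# How Many Points Must Be Left Out? The Exact Price of Predictive Inference Under Repeated Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackknife methods for feedback covariate shift are practical because they only delete records and never refit on hypothetical labels. We determine what deletion and likelihood weighting can achieve when the feedback loop runs for many rounds. The governing resource is the *depth* $k$, the number of records deleted at once. Distribution-free $1-\alpha$ coverage is compatible with asymptotically oracle width on stable loops if and only if $k\ge 1/\alpha-1$. For smaller $k$ we find the exact unavoidable excess. In particular, at 90% coverage every valid leave-one-out weighting method returns arbitrarily long sets about 60% of the time or more on some problem with independent data. For training-conditional coverage at confidence $1-\delta$, the best attainable level is exactly $(1-\alpha)\delta^{-1/k}$. One method attains all these limits. It replays the loop once, needs no calibration set, and is valid in finite samples for every agent and predictor.

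## 1. Introduction

**Repeated feedback.** Protein design and active learning alternate between fitting a model and using it to choose new inputs. Each label therefore affects the final predictor, the final design distribution and the later training inputs. Reserving a calibration set avoids this dependence, but withholds expensive labels from the campaign.

**Inference by deletion.** The paper that prompted this work (Anonymous, 2023) seeks intervals that use all the data without the cost of full conformal prediction. Its methods delete records, refit, and reweight by the refitted design densities. JAW-FCS and JAW-KLOO delete one record at a time, and WCV+ deletes a fold. Its theorems concern one round of feedback. Its active learning experiment runs for several, and it leaves sequential feedback as future work.

**Depth versus number of refits.** We ask whether this program can succeed for general loops. The answer turns on a resource that the usual cost comparison omits. No number of leave-one-out refits suffices, whereas one replay with $\lceil1/\alpha\rceil-1$ deletions does.

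*Table 1. Methods that avoid a fixed calibration split.*

| Method | Rounds | Stated coverage | Extra computation |
|---|---|---|---|
| Fannjiang et al. (2022) | one | $1-\alpha$, marginal | refits per label and test input |
| JAW-FCS | one | $1-2\alpha$, marginal | $n$ refits |
| Prinster et al. (2024) | any | $1-\alpha$, marginal | factorially many orderings |
| Nair & Janson (2023) | any | $1-\alpha$, marginal | replays per label and test input |
| $k$-Replay (proposed) | any | $1-\alpha$, marginal or training-conditional | one replay in total |

We prove three results.

- **Validity.** $k$-Replay controls the $k$th negative moment of training-conditional coverage, for every agent (Theorem 3.1).
- **Width.** On stable loops its width is that of an oracle interval whose level is off by $O(n^{-1/2}+k/n)$, in any dimension and for any number of rounds (Theorem 3.5).
- **Optimality.** No method of depth $k$ has better marginal or training-conditional limits, whatever its computational budget (Theorems 4.1 and 4.2).

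## 2. Background and Related Work

### 2.1. Multistep Feedback Covariate Shift

A *log* is a sequence whose entries are records $(x,y)\in\mathcal X\times\mathbb R$ or blanks. Write $h^S$ for the log $h$ with the entries in $S$ blanked, and $h^j$ for $h^{\{j\}}$. An *agent* is a family of probability densities $p_t(\cdot\mid h)$, $t\le n+1$, with respect to a $\sigma$-finite measure $\nu$. The density $p_t$ depends only on the first $t-1$ entries of $h$. The data $Z_t=(X_t,Y_t)$ follow

$$X_t\mid Z_{1:t-1}\sim p_t(\cdot\mid Z_{1:t-1}),\qquad Y_t\mid X_t,Z_{1:t-1}\sim P_{Y|X}. \tag{1}$$

We write $Z=Z_{1:n}$, and $Z_{n+1}$ is the test point. An *instance* consists of an agent, an unknown $P_{Y|X}$, and a regression algorithm with predictions $\mu(x;h)$. No symmetry is required. Training seeds are held fixed, and all maps are measurable. One-round feedback covariate shift is the case $\nu=P_X$ and $p_1=\dots=p_n=1$.

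### 2.2. Predictive Inference by Deletion

A *wrapper of depth $k$* receives $Z$, $X_{n+1}$ and two independent random seeds. The seed $\xi$ is drawn once per training set, and $\xi'$ is drawn for each test input. The wrapper may use $\mu$ freely. It accesses the agent through adaptive queries

$$(t,x,S)\longmapsto p_t(x\mid Z^S),\qquad |S|\le k,$$

whose number is bounded by an arbitrary finite function of $n$. It returns a set $\widehat C\subseteq\mathbb R$. JAW-FCS and JAW-KLOO have depth one, and $K$-fold WCV+ has depth $n/K$.

Let $\beta=\mathbb P\{Y_{n+1}\notin\widehat C\mid Z,\xi\}$. A wrapper is *$\alpha$-valid* if $\mathbb E\beta\le\alpha$ on every instance. It is *$(\alpha,\delta)$-valid* if $\mathbb P\{\beta>\alpha\}\le\delta$ on every instance. Throughout, $\alpha,\delta\in(0,1)$.

### 2.3. Conformal Prediction Under Feedback

Fannjiang et al. (2022) extend weighted conformal prediction (Tibshirani et al., 2019) to one round of feedback. Prinster et al. (2024) treat (1) by summing over orderings, and their guarantee does not cover their tractable truncations. Nair & Janson (2023) retain validity with Monte Carlo orderings. Both multistep methods run the agent on logs containing a candidate test label. The risk bounds of Prinster et al. (2026) use the exact ordering weights and contain a stability term.

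For exchangeable data, the jackknife+ has coverage $1-2\alpha$ (Barber et al., 2021). Bhattacharyya et al. (2026) and Gasparin (2026) give recent extensions. Even for i.i.d. data, neither the jackknife+ nor full conformal prediction has assumption-free training-conditional coverage (Bian & Barber, 2023).

### 2.4. Ideas Used in the Proofs

Our certificate is an e-value (Vovk & Wang, 2021), sampled with inverse probability weights (Horvitz & Thompson, 1952). Controlling generalization through the influence of $k$ records on a $k$th moment goes back to Dwork et al. (2015), who assume differential privacy. We use only realized likelihood ratios, as in ex-post privacy (Ligett et al., 2017), and abstain when a check fails, as in propose-test-release (Dwork & Lei, 2009). The width analysis adapts leave-one-out stability arguments (Bousquet & Elisseeff, 2002). Hiding a black box's behavior where it is unlikely to be queried is a device used by Kim & Barber (2023).

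## 3. $k$-Replay: Valid Intervals from One Replay

### 3.1. Method and Coverage

Fix a depth $1\le k\le n$ and a level $c\in(0,1)$. Choose any rule $B(x;h)\subseteq\mathbb R$ that builds a heuristic prediction set from a log. Also choose any weights $w_1,\dots,w_n\ge0$, which may depend on all of $Z$. For $S\subseteq[n]$, define

$$L_S=\prod_{t\in[n]\setminus S}\frac{p_t(X_t\mid Z^S)}{p_t(X_t\mid Z)}\ \prod_{j\in S}\frac{p_{n+1}(X_j\mid Z^S)}{p_j(X_j\mid Z)},\qquad V_S=L_S\prod_{j\in S}\mathbb 1\{Y_j\in B(X_j;Z^S)\}. \tag{2}$$

The first product removes the influence of the deleted records on later inputs. The second makes those records look like fresh test points. With $(n)_k=n(n-1)\cdots(n-k+1)$, the method is as follows.

1. Draw $k$ indices successively without replacement, with probabilities proportional to $w_j$. Let $S$ be their set and $\rho$ the probability, given $Z$, of the ordered draw. If fewer than $k$ weights are positive, return $\mathbb R$.
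2. Replay the agent on $Z^S$. Let $A$ be the event that $V_S\ge c^k(n)_k\,\rho$.
3. At a test input $x$, draw $\xi'\sim\mathrm{Unif}[0,1]$. Return $B(x;Z^S)$ if $A$ holds and $\xi'\,p_{n+1}(x\mid Z)\le p_{n+1}(x\mid Z^S)$. Otherwise return $\mathbb R$.

The replay repeats each of the campaign's model fits once and needs no new labels. Its guarantee involves the function

$$\Psi_k(c)=\max_{0\le u\le1}u^k(1-cu)=\begin{cases}1-c,&c\le k/(k+1),\\[2pt] k^k\big/\big((k+1)^{k+1}c^k\big),&c>k/(k+1).\end{cases}$$

**Theorem 3.1.** *For every instance, every rule $B$ and all weights, $k$-Replay has $\beta=0$ outside $A$ and*

$$\mathbb E\left[\mathbb 1_A\Big(\frac{c}{1-\beta}\Big)^k\right]\le1. \tag{3}$$

*Consequently,*

$$\mathbb P\{Y_{n+1}\notin\widehat C\}\le\Psi_k(c),\qquad \mathbb P\{\beta>\alpha\}\le\Big(\frac{1-\alpha}{c}\Big)^k.$$

*In particular, the method is $\alpha$-valid when $c=1-\alpha$ and $k\ge1/\alpha-1$.*

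The proof is in Appendix A.2.

*Remark 3.2.* The indicators in (2) may be replaced by any nonnegative reward, such as fitness. The same proof then shows that $\big(\delta V_S/((n)_k\rho)\big)^{1/k}$ is a $1-\delta$ lower confidence bound on the mean reward of the design $p_{n+1}(\cdot\mid Z^S)$.

### 3.2. Interval Width

We now fix $B$ and the weights. For the nonblank entries $(x_i,y_i)$ of a log $h$, let $W_i(h)=p_{n+1}(x_i\mid h)/p_i(x_i\mid h)$, taken to be zero if the denominator vanishes. Let $R_i(h)=|y_i-\mu(x_i;h)|$, and define

$$H_h(r)=\frac1n\sum_{i\text{ nonblank}}W_i(h)\,\mathbb 1\{R_i(h)\le r\},\qquad \theta(h,v)=\inf\{r:H_h(r)\ge v\}.$$

For a slack $\varepsilon>0$, take

$$w_j=W_j(Z)\,\mathbb 1\{R_j(Z)\le\theta(Z,c+\varepsilon)\},\qquad B(x;h)=\{y:|y-\mu(x;h)|\le\theta(h,c+2\varepsilon)\}. \tag{4}$$

Choosing the deleted records by their weights follows a suggestion made for JAW-KLOO. Here the factor $\rho$ pays for that choice. For a stable agent, $V_S/((n)_k\rho)$ is about $(c+\varepsilon)^k$, so the check passes.

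**Definition 3.3.** For $\kappa\ge1$, an instance is *$\kappa$-regular* if there is a set $J\subseteq[n]$ with $|[n]\setminus J|\le\kappa$ for which the following hold. They are required for all $x$, all logs $h$ whose blanks lie in $J$, all $j\in J$ and all $S\subseteq J$.

- **(R1)** For $t\le n$, $p_{n+1}(x\mid h)\le\kappa\,p_t(x\mid h)$. For $t\notin J$ this is required only where $p_t(x\mid h)>0$.
- **(R2)** For $t\le n+1$, the densities $p_t(\cdot\mid h)$ and $p_t(\cdot\mid h^S)$ are positive on the same set. There, $\Delta_S=\log p_t(x\mid h^S)-\log p_t(x\mid h)$ satisfies
$$|\Delta_{\{j\}}|\le\kappa/n,\qquad \Big|\Delta_S-\sum_{j\in S}\Delta_{\{j\}}\Big|\le\kappa|S|^2/n^2.$$
- **(R3)** $|\mu(x;h^j)-\mu(x;h)|\le\kappa/n$.
- **(R4)** $P_{Y|X}$ has a Lebesgue density bounded by $\kappa$.

The records outside $J$ allow for a few pivotal decisions, such as the choice of a lead sequence.

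*Example 3.4 (Boltzmann design).* Draw a fixed fraction of the inputs from a probability measure $\nu$. Then run any number of rounds with densities proportional to $\exp(\lambda\mu_t(x))$, as in the protein experiments of Anonymous (2023). Let $\mu_t$ and $\mu$ be kernel ridge fits, refitted each round, of the form $\langle\phi(x),(\Sigma+\tau I)^{-1}\zeta\rangle$. Here $\|\phi\|\le1$, and $\Sigma$ and $\zeta$ average $\phi\otimes\phi$ and $y\phi$ over the earlier rounds. Labels are clipped to $[-1,1]$ for fitting, and blanks contribute zero.

The fit and the log density are bounded functions of $(\Sigma,\zeta)$ with two bounded derivatives. Each blank subtracts a term of norm $O(1/n)$ from $(\Sigma,\zeta)$. Boundedness gives (R1), and Taylor's theorem gives (R2) and (R3). The constants do not depend on the dimension or the number of rounds.

Let $F_h$ be the distribution function of $|Y-\mu(X;h)|$ when $X\sim p_{n+1}(\cdot\mid h)$, and write $F=F_Z$. The *oracle interval* at level $c$ uses the full-data predictor and has length $2F^{-1}(c)$.

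**Theorem 3.5.** *For each $\kappa$ and $c_0>0$ there is a constant $C$ with the following property. Suppose that the instance is $\kappa$-regular, $c\ge c_0$, and $Ck/n\le\varepsilon\le(1-c)/4$. Run $k$-Replay with (4). With probability at least $1-C/(\varepsilon\sqrt n)-Ck/n$, all of the following hold:*

1. *The event $A$ occurs, and the half-width $\widehat\theta=\theta(Z^S,c+2\varepsilon)$ satisfies $c\le F(\widehat\theta)\le c+3\varepsilon$.*
2. *The center $\mu(x;Z^S)$ is within $\kappa k/n$ of $\mu(x;Z)$ for every $x$.*
3. *Given $(Z,\xi)$, the method returns $\mathbb R$ with probability at most $\kappa k/n$.*

The proof is in Appendix A.3. Regularity is needed only for width, since Theorem 3.1 holds without it.

## 4. The Depth Cannot Be Reduced

Call an instance *easy* if it has the following properties:

- It is $2$-regular, with $\mu\equiv1/2$.
- The records $Z_1,\dots,Z_{n+1}$ are independent.
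- $Y_{n+1}$ is uniform on $[0,1]$ and independent of $X_{n+1}$.

On an easy instance the oracle interval at level $c$ has length $c$. Let $s_\ell=\mathbb P\{\mathrm{Leb}(\widehat C)\le\ell\mid Z,\xi\}$ be the fraction of designs that receive a set of length at most $\ell$.

**Theorem 4.1.** *Fix $n>k\ge1$, $\ell>0$, $\eta>0$ and a wrapper of depth $k$. Put $\bar\ell=\min(\ell,1)$.*

*(a) If the wrapper is $\alpha$-valid, then on some easy instance*

$$\mathbb P\{\mathrm{Leb}(\widehat C)\le\ell\}\le\alpha/\Psi_k(\bar\ell)+\eta.$$

*(b) If it is $(\alpha,\delta)$-valid and $s_0\in(\alpha,1]$, then on some easy instance*

$$\mathbb P\{s_\ell\ge s_0\}\le\delta\,\max\Big\{1,\frac{\bar\ell}{1-\alpha/s_0}\Big\}^k+\eta.$$

The proof, in Appendix A.4, uses only two adaptive steps. The agent first chooses a lead that encodes a random region of mass about $1-u$ avoiding the training inputs. Its final design then goes wrong on that region. Deleting $k$ records multiplies the number of admissible leads by $u^{-k}$. An agent that misbehaves only with probability $u^k$ can therefore keep the realized lead's density unchanged under every deletion of at most $k$ records. Sets of length $c$ then miss with probability about $u^k(1-cu)$, the expression that defines $\Psi_k$.

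Since $\Psi_1(1)=1/4$, part (a) bounds the probability of a short leave-one-out set by $4\alpha+\eta$, however large $\ell$ is.

Say that a sequence of wrappers, indexed by $n$, *attains* $c\in(0,1)$ if, for every $\kappa$ and every $c'\in(c,1)$,

$$\sup_{\kappa\text{-regular instances}}\mathbb P\{\mathrm{Leb}(\widehat C)>2F^{-1}(c')\}\longrightarrow0.$$

Attaining $1-\alpha$ thus means having asymptotically oracle width.

**Theorem 4.2.** *Fix $k\ge1$ and $c\in(0,1)$.*

*(a) Some $\alpha$-valid sequence of depth $k$ attains $c$ if and only if $\Psi_k(c)\le\alpha$. In particular, $1-\alpha$ is attainable if and only if $k\ge1/\alpha-1$.*

*(b) Some $(\alpha,\delta)$-valid sequence of depth $k$ attains $c$ if and only if $c\ge(1-\alpha)\delta^{-1/k}$.*

*Whenever $c$ is attainable, $k$-Replay attains it.*

The proof is in Appendix A.5.

*Table 2. Smallest attainable level under a 90% marginal guarantee.*

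| Depth $k$ | 1–3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|
| Level $c$ | none | 0.951 | 0.923 | 0.910 | 0.903 | 0.901 | 0.900 |

*Remark 4.3 (Root-$n$ accuracy needs depth of order $\sqrt n$).* Take $k=\lceil\sqrt n\rceil$, $c=(1-\alpha)\delta^{-1/k}$ and $\varepsilon=K/\sqrt n$, with $K$ a large constant. For large $n$, $k$-Replay is $(\alpha,\delta)$-valid. On regular instances, Theorem 3.5 gives $F(\widehat\theta)\le1-\alpha+O(K/\sqrt n)$ with probability at least $1-C/K-o(1)$. On that event all but an $O(n^{-1/2})$ fraction of designs receive this interval. This is the rate that $n$ additional calibration labels would provide (Vovk, 2012).

If instead $k=o(\sqrt n)$, apply Theorem 4.1(b) with $\ell=1-\alpha+K/\sqrt n$ and $s_0=1-K/\sqrt n$. Every $(\alpha,\delta)$-valid wrapper then reaches this accuracy with probability at most $\delta+o(1)$ on some easy instance.

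## 5. Conclusion

Under repeated feedback, the limits of deletion and likelihood weighting are set by depth. One replay of sufficient depth gives finite-sample validity on every loop and asymptotically oracle width on regular ones.

These results have limits. The design densities must be known, and the width theorem assumes uniform stability, which excludes interpolating predictors. The lower bound uses an agent with one pivotal record. It does not cover methods that sample from the replayed agent or insert hypothetical records. We have not optimized constants or run experiments.

## A. Proofs for Theoretical Results

### A.1. Preliminaries

For a fixed $S\subseteq[n]$, define a law $\mathbb Q_S$ for $Z$ in two stages. First run (1) up to time $n$ with the entries in $S$ left blank, which produces $Z^S$. Then draw $(Z_j)_{j\in S}$ independently from $p_{n+1}(\cdot\mid Z^S)\times P_{Y|X}$.

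**Lemma A.1.** *For every $f$ with values in $[0,\infty]$, $\mathbb E[L_Sf(Z)]\le\mathbb E_{\mathbb Q_S}f(Z)$.*

*Proof.* With respect to the $n$-fold product of $\nu(dx)P_{Y|X}(dy\mid x)$, the true law and $\mathbb Q_S$ have densities

$$q(z)=\prod_{t\le n}p_t(x_t\mid z),\qquad q_S(z)=\prod_{t\in[n]\setminus S}p_t(x_t\mid z^S)\prod_{j\in S}p_{n+1}(x_j\mid z^S).$$

Since $L_S=q_S(Z)/q(Z)$, the left side equals $\int_{\{q>0\}}f\,q_S$. ∎

### A.2. Proof of Theorem 3.1

Let $\gamma_S$ be the coverage of $B(\cdot\,;Z^S)$ under $p_{n+1}(\cdot\mid Z^S)\times P_{Y|X}$. For fixed $S$, it is a function of $Z^S$. We use the convention $0/0=0$.

*Step 1: A fixed set.* Let $|S|=k$. Under $\mathbb Q_S$ and given $Z^S$, all $k$ deleted records are covered with probability $\gamma_S^k$. Lemma A.1 gives $\mathbb E[V_S/\gamma_S^k]\le1$.

*Step 2: The sampled set.* On $A$ we have $c^k\le V_S/((n)_k\rho)$. Condition on $Z$ and sum over the ordered draws $\mathbf j$ of positive probability. The factor $\rho$ cancels, so

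$$\mathbb E\big[\mathbb 1_A(c/\gamma_S)^k\big]\le\frac1{(n)_k}\sum_{\mathbf j}\mathbb E\big[V_{S(\mathbf j)}/\gamma_{S(\mathbf j)}^k\big]\le1,$$

where the last sum runs over all $(n)_k$ ordered draws.

*Step 3: The deployed design.* Outside $A$ we have $\beta=0$. On $A$,

$$\beta=\int\min\{p_{n+1}(x\mid Z),\,p_{n+1}(x\mid Z^S)\}\,P_{Y|X}\big(B(x;Z^S)^c\mid x\big)\,\nu(dx)\le1-\gamma_S.$$

This proves (3), and Markov's inequality gives the tail bound.

For the marginal bound, put $v=(1-\beta)/c$ and $u=\mathbb P(A)^{1/k}$. By Hölder's inequality and (3),

$$u^k\le\mathbb E[\mathbb 1_Av]^{k/(k+1)}\,\mathbb E[\mathbb 1_Av^{-k}]^{1/(k+1)}\le\mathbb E[\mathbb 1_Av]^{k/(k+1)}.$$

Hence $\mathbb E\beta=u^k-c\,\mathbb E[\mathbb 1_Av]\le u^k-cu^{k+1}\le\Psi_k(c)$. ∎

### A.3. Proof of Theorem 3.5

Constants $C$ depend only on $\kappa$ and $c_0$, and may change from line to line. Write $W_i=W_i(Z)$, so that $W_i\le\kappa$. We begin with two setup steps.

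(a) Let $\Lambda_S$ be the first product in (2), and write $\Lambda_j=\Lambda_{\{j\}}$. For $j\in J$, (R2) shows that each factor of $\Lambda_j$ lies in $[e^{-\kappa/n},e^{\kappa/n}]$ and has mean one given the past. Thus $\mathbb E\Lambda_j=1$ and $\mathbb E\Lambda_j^2\le(1+(e^{\kappa/n}-1)^2)^n$. It follows that

$$e^{-\kappa}\le\Lambda_j\le e^{\kappa},\qquad \mathbb E(\Lambda_j-1)^2\le C/n,\qquad \mathbb E|\log\Lambda_j|\le C/\sqrt n. \tag{5}$$

The law $\Lambda_j\,d\mathbb P$ has density $\prod_{t\le n}p_t(x_t\mid z^j)$. Under it, $Z_j$ given $Z^j$ has law $p_j(\cdot\mid Z^j)\times P_{Y|X}$.

(b) By (R4), each $F_h$ is $2\kappa$-Lipschitz. For $z=(x,y)$, put $U(z;h)=F_h(|y-\mu(x;h)|)$. This score is uniform on $[0,1]$ under $p_{n+1}(\cdot\mid h)\times P_{Y|X}$. Blanking $j\in J$ moves the design by at most $\kappa/n$ in total variation and the prediction by at most $\kappa/n$. Therefore

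$$|U(z;Z^j)-U(z;Z)|\le d:=5\kappa^2/n.$$

*Step 1: Concentration in the closed loop.* Let $G(v)=n^{-1}\sum_iW_i\mathbb 1\{U(Z_i;Z)\le v\}$. We claim that for every $v\in[0,1]$,

$$\mathbb E(G(v)-v)^2\le C/n. \tag{6}$$

Put $D_j=W_j\mathbb 1\{U(Z_j;Z)\le v\}-v$ and $T=\sum_{j\in J}D_j$. Then $|n(G(v)-v)-T|\le\kappa^2$. Let $T^j$ be the same sum over $J\setminus\{j\}$, computed entirely from $Z^j$. Define also

$$D_j^\circ=\frac{p_{n+1}(X_j\mid Z^j)}{p_j(X_j\mid Z^j)}\mathbb 1\{U(Z_j;Z^j)\le v\}-v,\qquad \mathcal N=\sum_{i\in J}W_i\mathbb 1\{|U(Z_i;Z)-v|\le d\}.$$

One blank changes each weight by at most $C/n$. It can change an indicator only when the score is within $d$ of $v$. Hence

$$|T-T^j|\le C+\mathcal N,\qquad \sum_{j\in J}|D_j-D_j^\circ|\le C+\mathcal N.$$

By (5) and (R2), $W_i\le e^{2\kappa}L_{\{i\}}$ for $i\in J$. Lemma A.1 and (b) then give

$$\mathbb E\mathcal N\le e^{2\kappa}\sum_{i\in J}\mathbb Q_{\{i\}}\{|U(Z_i;Z^i)-v|\le2d\}\le4e^{2\kappa}nd\le C.$$

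By (a), (b) and (R1), $\mathbb E[\Lambda_jD_j^\circ T^j]=0$. Therefore

$$\mathbb ET^2=\mathbb E\Big[T\sum_{j\in J}(D_j-D_j^\circ)\Big]+\sum_{j\in J}\mathbb E[(1-\Lambda_j)D_j^\circ T]+\sum_{j\in J}\mathbb E[\Lambda_jD_j^\circ(T-T^j)].$$

Since $|T|\le\kappa n$ and $|D_j^\circ|\le\kappa$, the first and third terms are at most $Cn$. By (5) and Cauchy–Schwarz, the second is at most $C\sqrt{n\,\mathbb ET^2}$. Thus $\mathbb ET^2\le Cn$, which proves (6).

*Step 2: Locating the thresholds.* Let $\mathcal G$ be the event that $|G(v)-v|\le\varepsilon/10$ at the points $v=c+i\varepsilon/10$, $0\le i\le30$. By (6), $\mathbb P(\mathcal G^c)\le C/(n\varepsilon^2)$.

Whenever $v<F(r)$, we have $G(v)\le H_Z(r)\le G(F(r))$. On $\mathcal G$, it follows that $|H_Z(r)-F(r)|\le\varepsilon/5$ whenever $c<F(r)\le c+3\varepsilon$.

For every $S\subseteq J$ with $|S|\le k$, (R1)–(R3) give

$$H_Z(r-\kappa k/n)-Ck/n\le H_{Z^S}(r)\le H_Z(r+\kappa k/n)+Ck/n.$$

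Take the constant in the condition $\varepsilon\ge Ck/n$ large enough. Then, on $\mathcal G$ and for all such $S$,

$$|H_{Z^S}(r)-F(r)|\le\varepsilon/4\quad\text{whenever }c+\varepsilon\le F(r)\le c+2.5\varepsilon.$$

Choose $r_1,r_2,r_3$ at which $F$ equals $c+1.3\varepsilon$, $c+1.7\varepsilon$ and $c+2.3\varepsilon$. We obtain

$$\theta(Z,c+\varepsilon)\le r_1,\qquad r_2\le\theta(Z^S,c+2\varepsilon)\le r_3. \tag{7}$$

Moreover $r_2-r_1\ge\varepsilon/(5\kappa)\ge\kappa k/n$. By (R3), every record with $w_j>0$ is therefore covered by $B(\cdot\,;Z^S)$.

*Step 3: The check passes.* Work on $\mathcal G$. The weights sum to at least $n(c+\varepsilon)$, and each is at most $\kappa$. Before each of the $k$ draws, the remaining weight is thus at least $n(c+\varepsilon/2)$. Consequently

$$\mathbb P\{j\in S\mid Z\}\le\frac{\kappa k}{nc},\qquad c^k(n)_k\rho\le\Big(1+\frac{\varepsilon}{2c}\Big)^{-k}\prod_{j\in S}W_j\le e^{-k\varepsilon/3}\prod_{j\in S}W_j. \tag{8}$$

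In particular, $S\subseteq J$ except with probability $Ck/n$.

Suppose that $S\subseteq J$, and sum the second bound in (R2) over $t\in[n]\setminus S$. Restoring the terms with $t\in S$ in each $\log\Lambda_j$ costs at most $\kappa k^2/n$ in total. Hence

$$\log\Lambda_S\ge\sum_{j\in S}\log\Lambda_j-2\kappa k^2/n.$$

By Step 2, all indicators in $V_S$ equal one. By (R2), $V_S\ge\Lambda_Se^{-\kappa k^2/n}\prod_{j\in S}W_j$. Comparing with (8), and taking $\varepsilon\ge36\kappa k/n$, we see that $A$ occurs whenever $\sum_{j\in S}|\log\Lambda_j|\le k\varepsilon/4$. By (5) and (8),

$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{j\in S\cap J}|\log\Lambda_j|\Big]\le\frac{\kappa k}{nc}\sum_{j\in J}\mathbb E|\log\Lambda_j|\le\frac{Ck}{\sqrt n}.$$

Markov's inequality bounds the remaining failure probability by $C/(\varepsilon\sqrt n)$. This term also absorbs $\mathbb P(\mathcal G^c)$, since the theorem is trivial when $\varepsilon\sqrt n<1$.

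Claim 1 now follows from (7), and claim 2 from (R3). On $A$, the conditional probability of returning $\mathbb R$ is the total variation distance between $p_{n+1}(\cdot\mid Z)$ and $p_{n+1}(\cdot\mid Z^S)$. By (R2) this is at most $\kappa k/n$, which is claim 3. ∎

### A.4. Proof of Theorem 4.1

Let $Q$ bound the number of queries, and put $m=n-1\ge k$. Fix a rational $u=a/a'\in(0,1)$ and a number $M\ge\max(1,\ell)$. We construct a random easy instance and a random hard instance, using integers $N\ge m$ and $N'$. The symbol $o(1)$ refers to the limit $N'\to\infty$ followed by $N\to\infty$. There are four setup steps.

(a) *Inputs and labels.* Let $\mathcal X=[0,2)$ with Lebesgue measure, and let $\mu\equiv1/2$. Divide $[0,1)$ into $N$ equal *cells*, each with two halves numbered $0$ and $1$. Divide $[1,2)$ into $N'$ equal *keys*. Draw $b$ uniformly from $\{0,1\}^N$. Labels are $\mathrm{Unif}[0,1]$ on half $b_i$ of cell $i$ and on every key. They are $\mathrm{Unif}[0,M]$ on the remaining halves.

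For $\sigma\in\{0,1\}^N$, let $\pi_\sigma$ be the density equal to $2$ on half $\sigma_i$ of each cell $i$, and zero elsewhere. In both instances, $p_1,\dots,p_m$ are uniform on $[0,1)$.

(b) *Codes.* Let $\Omega=[a']^N$. For $\omega\in\Omega$, put $f_\omega(i)=\mathbb 1\{\omega_i>a\}$. Say that $\omega$ *avoids* a set $D$ of cells if $f_\omega=0$ on $D$. Exactly $|\Omega|u^{|D|}$ codes avoid $D$. Let $L=|\Omega|u^{m-k}$, which is an integer. Independently of $b$, draw a uniformly random injection $\iota$ from $\Omega\cup\{\bot\}$ into the keys.

(c) *The easy agent.* Fix $\Omega_0\subseteq\Omega$ of size $L$. The density $p_n$ is uniform on the keys $\iota(\Omega_0)$, where it equals $N'/L$. The density $p_{n+1}$ is $\pi_b$ if entry $n$ is nonblank, and is uniform on $[0,1)$ otherwise. For every $(b,\iota)$ this instance is easy, with $J=[m]$.

(d) *The hard agent.* Let $D(h)$ be the set of cells visited by the nonblank entries among the first $m$ entries of $h$. If $|D(h)|\ge m-k$, set $p_n=N'/L$ on the key $\iota(\omega)$ of every code avoiding $D(h)$. This uses mass $u^{|D(h)|-m+k}\le1$. Spread the remaining mass uniformly on $\iota(\bot)$. If $|D(h)|<m-k$, put all the mass there.

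If entry $n$ is nonblank and its input lies in $\iota(\omega)$ for some $\omega\in\Omega$, set $p_{n+1}=\pi_{b\oplus f_\omega}$, where $\oplus$ is addition modulo 2. Otherwise $p_{n+1}$ is uniform on $[0,1)$.

*Step 1: The two views have the same law.* Let $\mathcal D$ be the event that $X_1,\dots,X_m$ lie in distinct cells. Its probability is at least $1-m^2/N$. In the easy experiment, condition on $\mathcal D$ and set $\sigma=b$.

In the hard experiment, condition on $\mathcal E=\mathcal D\cap\{X_n\notin\iota(\bot)\}$. Let $\omega$ be the code with $X_n\in\iota(\omega)$, and set $f=f_\omega$ and $\sigma=b\oplus f$. Given $(Z_{1:m},b,\iota)$, the event $\mathcal E$ has probability $u^k\mathbb 1_{\mathcal D}$. Thus $\mathbb P(\mathcal E)=u^k-o(1)$, and for those variables conditioning on $\mathcal E$ is the same as conditioning on $\mathcal D$.

Given those variables and $\mathcal E$, the code $\omega$ is uniform among the codes avoiding $D=D(Z)$. Hence $f=0$ on $D$, and its other coordinates are independent $\mathrm{Bernoulli}(1-u)$ variables. The training labels depend on $b$ only through its restriction to $D$, where $b=\sigma$. Off $D$, the uniform bits of $b$ make $\sigma$ uniform and independent of $f$. Finally, because $\iota$ is uniform, $X_n$ is uniform on $[1,2)$ and independent of $(Z_{1:m},b,\omega)$.

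It follows that the *view* $\mathcal V=(Z,\sigma,\xi)$ has the same law in the two conditioned experiments. In the hard one, the bits $(f(i))_{i\notin D}$ are still independent $\mathrm{Bernoulli}(1-u)$ variables given $\mathcal V$.

*Step 2: Queries reveal almost nothing beyond the view.* Define an ideal oracle from $\mathcal V$ as follows.

- For $t\le m$, it answers with the uniform density on $[0,1)$.
- For $t=n$, it answers $N'/L$ on the key containing $X_n$, and zero elsewhere.
- For $t=n+1$, it answers with $\pi_\sigma$ if $n\notin S$, and with the uniform density on $[0,1)$ otherwise.

Let $C^*$ be the wrapper's output with this oracle, stopping the run with output $\mathbb R$ if it exceeds $Q$ queries.

When $|S|\le k$, we have $D(Z^S)\subseteq D$ and $|D(Z^S)|\ge m-k$. The hard agent's density on the realized key is therefore $N'/L$, as is the easy agent's. So the true and ideal answers differ only on the other keys in the range of $\iota$.

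Given $(\mathcal V,X_{n+1},\xi')$, those $|\Omega|$ keys form a uniform subset of the remaining $N'-1$ keys, while the ideal queries are fixed. In both conditioned experiments, a union bound gives

$$\mathbb P\{\widehat C\ne C^*\}\le Q|\Omega|/(N'-1)=o(1). \tag{9}$$

Let $s_i^*$ be the probability that $\mathrm{Leb}(C^*)\le\ell$, given $\mathcal V$ and given that $X_{n+1}$ lies in cell $i$. Put $s^*=N^{-1}\sum_is_i^*$. This is the same function of $\mathcal V$ in both experiments, so it has the same law. In the easy experiment, (9) gives $\mathbb E|s_\ell-s^*|=o(1)$.

*Step 3: Short sets fail on the hard instance.* There, the test label in cell $i$ is $\mathrm{Unif}[0,1]$ if $f(i)=0$, and $\mathrm{Unif}[0,M]$ if $f(i)=1$. Given the instance and $(Z,\xi)$, the miscoverage of $C^*$ is therefore at least

$$\frac1N\sum_{i=1}^Ns_i^*\big[(1-f(i))(1-\bar\ell)+f(i)(1-\ell/M)\big].$$

Put $g=1-u\bar\ell-\ell/M$, and take $M$ large enough that $g>0$. Given $\mathcal V$, the displayed average has mean at least $gs^*-m/N$ and variance at most $1/N$. Together with (9), this yields

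$$\mathbb E[(gs^*-\beta)_+\mid\mathcal E]=o(1). \tag{10}$$

For part (a), average the validity guarantee over the hard instances. By (10), $\alpha\ge u^kg\,\mathbb Es^*-o(1)$. The average of $\mathbb Es_\ell$ over the easy instances is thus at most $\alpha/(u^kg)+o(1)$. Choose $u$ and $M$ so that $u^kg$ is close enough to $\Psi_k(\bar\ell)$, and then take $N$ and $N'$ large. Some easy instance satisfies the claimed bound.

For part (b), choose $u$ just below $\min\{1,(1-\alpha/s_0)/\bar\ell\}$. For large $M$ we have $gs_0>\alpha$, so we can fix $s_1<s_0$ with $gs_1>\alpha$. By (10) and Step 2,

$$\delta\ge u^k\,\mathbb P\{s^*\ge s_1\}-o(1)\ge u^k\,\mathbb P\{s_\ell\ge s_0\}-o(1),$$

where the last probability is averaged over the easy instances. Again, one of them satisfies the claimed bound. ∎

### A.5. Proof of Theorem 4.2

*Sufficiency.* Run $k$-Replay with (4) and $\varepsilon=n^{-1/4}$, returning $\mathbb R$ when $n<k$. Theorem 3.1 gives validity under the stated condition on $c$. By Theorem 3.5, with probability tending to one uniformly over $\kappa$-regular instances, the output has length $2\widehat\theta$ with $F(\widehat\theta)\le c+3\varepsilon<c'$. Thus $c$ is attained.

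*Necessity.* Suppose that $c$ is attained, and fix $c'\in(c,1)$. On easy instances $2F^{-1}(c')=c'$, so $\mathbb Es_{c'}\to1$ uniformly over them.

In case (a), Theorem 4.1(a) gives $\Psi_k(c')\le\alpha$, and we let $c'\downarrow c$. The function $u^k(1-cu)$ equals $1-c$ at $u=1$, and this is its maximum exactly when $c\le k/(k+1)$. Hence $\Psi_k(1-\alpha)\le\alpha$ exactly when $k\ge1/\alpha-1$.

In case (b), $\mathbb P\{s_{c'}\ge s_0\}\to1$ uniformly for each $s_0\in(\alpha,1)$. Since $\delta<1$, Theorem 4.1(b) gives $c'\ge(1-\alpha/s_0)\delta^{-1/k}$. Let $s_0\uparrow1$ and $c'\downarrow c$. ∎
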